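\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\bS}{\bm{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\fedsync}{\texttt{PriFedSync}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\sign}{sign}

\title{Noise Pooling in Personalized Federated $f$-Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
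In personalized federated learning, every client keeps its own model and repeatedly mixes it with a shared average. Zheng, Chen, Long and Su bounded the record-level Gaussian privacy parameter of this procedure when $m$ clients train by noisy SGD. Their bound is constant in $m$ against one client and grows like $\sqrt m$ against all the others. We show that, for the same algorithm, the parameter is $O(1/\sqrt H)$ against any coalition that leaves $H$ clients honest, and hence $O(1/\sqrt m)$ against one client. The result needs no assumption on the loss, and its constant depends on neither the dimension nor the number of rounds. The rate $1/\sqrt H$ is optimal. We also determine when the gain begins. With $K$ local steps, batch size $B$, noise scale $\sigma$ and mixing weight $\alpha$, a number of honest clients polynomial in $K/\alpha$ suffices for smooth convex losses. For arbitrary losses, with $\alpha\le1/2$ and $B/\sigma$ large, $\exp(\Theta(KB^2/(\alpha\sigma^2)))$ honest clients are sufficient and, in the worst case, necessary.
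\end{abstract}

\section{Introduction}

Federated learning lets several clients train models together while their records stay local. When the clients' data differ, it is common to \emph{personalize}: each client retains its own model and moves it only part of the way toward the global one. Since the global model is built from everybody's data, it can expose one client's records to the others.

Zheng, Chen, Long and Su \cite{ZCLS21} measure this exposure by \emph{weak} and \emph{strong federated $f$-differential privacy}, which protect a record against one other client and against all other clients, respectively. Their main theorem concerns the framework \fedsync{} with $m$ clients, $R$ rounds and $K$ steps of noisy SGD per round. If the minibatch sampling rate $q$ satisfies $q\sqrt{KR}\to c$, it gives Gaussian differential privacy (GDP) with parameter
\begin{equation}\label{eq:mu0}
\mu_0=c\,\sqrt2\,\sqrt{e^{\sigma^{-2}}\Phi(1.5/\sigma)+3\Phi(-0.5/\sigma)-2}
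\end{equation}
in the weak sense, and with parameter $\sqrt{m-1}\,\mu_0$ in the strong sense. Here $\sigma$ is the noise scale and $\Phi$ is the standard normal distribution function.

Both bounds count only the noise of the client that owns the record. Yet the adversary sees only averages, and these contain the noise of many clients. This raises a question.
\begin{center}
\emph{Does the noise of the other honest clients protect a record\\ when every client carries a private model from round to round?}
\end{center}
Personalization creates two obstacles. The owner's model can collect evidence about the record over many rounds and then repeat it until it shows through the noise. Moreover, the other clients' models depend on their earlier noise, so their later uploads can reveal or cancel it. The public history therefore does not determine the state from which a round starts, and one cannot simply compose Gaussian mechanisms with pooled variance. Our results are the following.

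\begin{enumerate}
\item Let clients be sampled with probability $p$, and let the helper models be the interpolations used in the experiments of \cite{ZCLS21}, with weight $\alpha>0$ on the global model. Against any coalition that leaves $H$ clients honest, the limiting GDP parameter is at most
\[
\min\Big\{\sqrt p\,\mu_0,\ c\sqrt{\Gamma/H}\Big\}
\]
(Theorem~\ref{thm:upper}). The constant $\Gamma$ can be taken to depend only on $K$, $\alpha$, $\sigma$ and the batch size $B$. The loss and the dimension are arbitrary, and the coalition may deviate from the protocol. The first term, which removes the factor $\sqrt{m-1}$, is routine. The second is our main contribution. It lowers the weak parameter from order $1$ to order $m^{-1/2}$, and it comes with a finite-sample bound.

\item For smooth convex Lipschitz losses, the same theorem gives $\Gamma=O_\sigma(K^2/\alpha^3)$ at every batch size. The rate $H^{-1/2}$ cannot be improved, even for linear losses.

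\item For arbitrary losses and $B\ge\sigma$, it gives $\log\Gamma=O(KB^2/(\alpha\sigma^2))$. We prove a matching lower bound on the exponent (Theorem~\ref{thm:lower}). Until the number of honest clients is exponential in $KB^2/(\alpha\sigma^2)$, their noise may improve the guarantee by no more than a constant factor. This happens even for $K=1$.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:algo} fixes the algorithm. Section~\ref{sec:privacy} contains the definitions, the analysis and both theorems. Proofs are in the appendices.

\subsection{Related Work}\label{sec:related}

Several works sharpen the accounting of a single client's noise. Fixed-size minibatches are treated in \cite{WBK19,DRS22,BEBP24}, and the combination of client and record sampling in \cite{HG22,LLX24}. The factor $\sqrt p$ above is of this kind. Such arguments do not use the noise of the other clients.

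Pooling noise across parties goes back to \cite{DKM06} and underlies distributed differential privacy with secure aggregation \cite{KLS21}. If all clients start from the public model and take one step, a round is a single subsampled Gaussian mechanism with the pooled variance. The closest works to ours are those of Noble, Bellet and Dieuleveut \cite{NBD22} and Heikkil\"a \cite{Hei24}, which state a gain of order $\sqrt m$ with several local steps. Their local runs start from the global model, and their accounting adds up the clients' noise variances. Theorem~\ref{thm:lower} shows that this accounting is not valid for personalized models. In decentralized learning, the noise of other nodes has been exploited for gossip averaging and for random walks \cite{CEBM22,KK25,LSW25}, mainly through linear or contractive dynamics. We know of no earlier pooling bound that is uniform in the number of rounds for clients with persistent private models and arbitrary losses.

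Hidden iterates amplify privacy under contraction or mixing \cite{FMTT18,BBGG19,AD23}. Those results concern the final state of a chain, whereas our chain is observed in every round and the observations feed back into it. In the other direction, Annamalai \cite{Ann24} and Cebere, Bellet and Papernot \cite{CBP24} design nonconvex losses that store evidence in the model. Our lower bound builds on that idea. It has to keep the evidence for an exponentially long time, at a fixed batch size, against both noise and averaging.

We use several known tools: the maximal reflection coupling of Gaussians (see \cite{EM19}), Bernoulli decompositions (see \cite{AGKW09}), the control of data processing constants by the Hellinger diameter \cite{OP22}, and Lindeberg's method for martingales \cite{Bol82}. Our reduction to a shifted binomial count resembles the clone argument of \cite{FMT21}. An adaptive central limit theorem for $f$-differential privacy appears in \cite{TKRH26}. We prove the versions of these tools that we need.

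\section{Private Federated Learning}\label{sec:algo}

We consider Algorithms 1 and 2 of \cite{ZCLS21} with the helper models of their Equation (1). Client $i\in[m]$ holds a dataset $S^{(i)}$ of $n_i$ records. The global model $g\in\mathbb R^d$ and all helper models $h^{(i)}$ start at a fixed point $w_0$. Each of the $R$ rounds proceeds as follows.
\begin{enumerate}
\item Every client joins the set $\Omega$ independently with probability $p\in(0,1]$.
\item Each Client $i\in\Omega$ sets $w\leftarrow h^{(i)}$ and repeats $K$ times the step
\[
w\leftarrow w-\frac{\gamma}{B}\bigg(\sum_{z\in I}\frac{\nabla\loss(w,z)}{\max\{1,\norm{\nabla\loss(w,z)}/C\}}+\N(0,4C^2\sigma^2\mathrm I_d)\bigg),
\]
where $I$ is a fresh uniform subset of $B$ of its records. It uploads the result $w^{(i)}$.
\item If $\Omega\ne\emptyset$, the server uses its rate $\eta\in(0,1]$ to set
\begin{equation}\label{eq:server}
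g\leftarrow(1-\eta)g+\frac{\eta}{|\Omega|}\sum_{i\in\Omega}w^{(i)},
\qquad
h^{(i)}\leftarrow(1-\alpha_i)w^{(i)}+\alpha_i g\quad(i\in\Omega),
\end{equation}
and sends $h^{(i)}$ to Client $i$.
\end{enumerate}
The honest clients share the parameters $\gamma,B,C,\sigma$ and the weight $\alpha_i=\alpha\in(0,1]$. The bound \eqref{eq:mu0} holds for arbitrary helper models, but a pooling bound must restrict them, since an arbitrary helper could forward one client's upload. Put
\[
\rho=1-\alpha,\qquad L=K\lceil1/\alpha\rceil\le 2K/\alpha,\qquad \beta=\frac{B}{2\sigma}.
\]

From now on, models are measured in units of $2C\sigma\gamma/B$. A local step then reads
\begin{equation}\label{eq:step}
w\leftarrow F_I(w)+\xi,\qquad F_I(w)=w+\frac1B\sum_{z\in I}f(w,z),\qquad \xi\sim\N(0,\mathrm I_d),
\end{equation}
where $f$ is $-\beta/C$ times the clipped gradient. Thus $\norm f\le\beta$, and replacing one record of $I$ moves $F_I(w)$ by at most $1/\sigma$.

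The loss enters our bound through one number. We say that it has \emph{expansion at most $\delta\ge0$} if
\begin{equation}\label{eq:expansion}
\norm{F_I(w)-F_I(w')}\le\norm{w-w'}+\delta\qquad\text{for all }w,w'\text{ and all batches }I.
\end{equation}
Because of clipping, \emph{every} loss satisfies \eqref{eq:expansion} with $\delta=2\beta=B/\sigma$. If $\loss(\cdot,z)$ is convex and $C$-Lipschitz with a $(2/\gamma)$-Lipschitz gradient, then clipping is inactive and gradient steps are nonexpansive, so $\delta=0$.

\section{Privacy Analysis}\label{sec:privacy}

\subsection{Preliminaries}

The trade-off function of two distributions is
\[
T(Q,P)(u)=\inf\{1-\E_P\phi:\ 0\le\phi\le1,\ \E_Q\phi\le u\},\qquad u\in[0,1].
\]
It is convex and continuous, and post-processing can only increase it. We write $G_\mu=T(\N(0,1),\N(\mu,1))$; a smaller $\mu$ means more privacy. We also use
\[
\Hel^2(P,Q)=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le2,\qquad D_2(P\|Q)=\log\E_Q(dP/dQ)^2 .
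\]
The pair defining $G_\mu$ has $D_2=\mu^2$. The standard normal density, in any dimension, is $\varphi$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Let $C_q$ be the subsampling operator and $\otimes$ the composition product of \cite{DRS22}. We need only the following facts about them.

\begin{lemma}[{\cite[Theorems 3.2 and 4.2, Corollary 5.4]{DRS22}}]\label{lem:drs}
Consider $t$ adaptively composed steps \eqref{eq:step} on a dataset of size $n$, and let $q=B/n$. When one record is replaced, their trade-off function is at least $C_q(G_{1/\sigma})^{\otimes t}$. If $t\to\infty$ and $q\sqrt t\to c$, this function converges to $G_{\mu_0}$, with $\mu_0$ as in \eqref{eq:mu0}.
\end{lemma}

\subsection{Federated \texorpdfstring{$f$}{f}-Differential Privacy against Coalitions}

Throughout, $\bS$ and $\bS'$ are joint datasets that differ by the replacement of one record of Client $j$, and $q=B/n_j$. A \emph{coalition} is a set $\A\subseteq[m]\setminus\{j\}$. The remaining $H=m-|\A|$ clients, including $j$, are \emph{honest} and follow the protocol.

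\begin{definition}
The \emph{view} $V_\A$ consists of all the sets $\Omega$, all global models, and the randomness, uploads and helper models of the members of $\A$. The members may choose their uploads as arbitrary randomized functions of the view so far. The algorithm is \emph{federated $f$-differentially private against $\A$} if $T(V_\A(\bS),V_\A(\bS'))\ge f$ for all such pairs $\bS,\bS'$ with $j\notin\A$.
\end{definition}

The weak notion of \cite{ZCLS21} asks for this inequality only for the helper models $M_i$ received by one Client $i$, and these are part of $V_{\{i\}}$. So a guarantee with $H=m-1$ implies the weak notion. In the same way, a guarantee with $H=1$ implies the strong notion. As in those definitions, the adversaries are clients and do not see the individual uploads of honest clients.

\subsection{Analysis}\label{sec:analysis}

We simulate the algorithm so that most of its randomness is published in a \emph{transcript} that determines $V_\A$. The model of Client $j$ is then known to lie in a public finite list, and only its position in the list is secret. Lemma~\ref{lem:round} shows that one aggregate says little about this position. Lemma~\ref{lem:cycle} bounds what is learned before the list collapses to a single point. Lemma~\ref{lem:clt} composes these bounds.

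Fix $\bS,\bS'$, called hypotheses $1$ and $2$, and let $Q$ and $P$ be the corresponding laws. The simulation may use both versions of the differing record. We condition on the \emph{schedule} of Client $j$, meaning the set of rounds in which it is sampled.

\paragraph{The list of Client $j$.}
We keep a public list of points, one of which is the \emph{leader}; the others are \emph{followers}. A secret \emph{pointer} selects the actual model. Initially the list is $\{w_0\}$. Fix $\kappa\in(0,1)$ with $\theta:=q/\kappa\le1/3$.

At each local step, publish a uniform set $I$ of $B$ of the $n_j-1$ common records, a uniform element $\iota\in I$, and $\xi\sim\N(0,\mathrm I_d)$. For a point $x$ and $k\in\{1,2\}$, let $v_k(x)$ be the change in $F_I(x)$ when $\iota$ is replaced by the differing record of hypothesis $k$. Set $v_0=0$, and note that $\norm{v_k}\le1/\sigma$. Making the replacement with probability $q$ produces a uniform batch. Under hypothesis $k$, the actual model $x$ must therefore move to
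\begin{equation}\label{eq:target}
(1-q)\,\N(F_I(x),\mathrm I_d)+q\,\N(F_I(x)+v_k(x),\mathrm I_d).
\end{equation}
To achieve this, publicly \emph{mark} the step with probability $\kappa$.

\emph{Unmarked step.} The leader $x^\circ$ moves to $F_I(x^\circ)+\xi$. For a follower $x$, let $\Delta=F_I(x)-F_I(x^\circ)$. Using a public coin, move it to $F_I(x)+\xi'$, where
\[
\xi'=\begin{cases}
\xi-\Delta&\text{with probability }\min\{1,\varphi(\xi-\Delta)/\varphi(\xi)\},\\
\xi-2\langle\xi,\Delta\rangle\Delta/\norm\Delta^2&\text{otherwise.}
\end{cases}
\]
The two cases contribute the densities $\min\{\varphi(y),\varphi(y+\Delta)\}$ and $(\varphi(y)-\varphi(y+\Delta))_+$, so $\xi'\sim\N(0,\mathrm I_d)$. The pointer stays with its point.

\emph{Marked step.} Publish a uniform $s'\in\{0,1,2\}$. Replace every point $x$ by the three children
\[
F_I(x)+\zeta_x+v_s(x),\quad s=0,1,2,\qquad\text{where }\zeta_x=\xi-v_{s'}(x).
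\]
Child $0$ of the leader is the new leader. Suppose that the pointer was at $x$, and put
\begin{equation}\label{eq:psi}
\psi_k(\zeta,s)=\tfrac13\varphi(\zeta+v_s(x))+\theta\,\varphi(\zeta)\big(\one\{s=k\}-\one\{s=0\}\big)\ge0 .
\end{equation}
Under hypothesis $k$, the pointer secretly moves to child $s$ with probability proportional to $\psi_k(\zeta_x,s)$. The sum $\sum_s\psi_k(\cdot,s)$ is the density of $\zeta_x$, so $(\zeta_x,s)$ has density $\psi_k$. Hence $\zeta_x+v_s(x)$ has density $(1-\theta)\varphi+\theta\varphi(\cdot-v_k(x))$.

Since $\kappa\theta=q$, averaging over the mark gives \eqref{eq:target}. After each step, any follower equal to the leader is merged into it. At a synchronization, every point $x$ becomes $\rho x+\alpha g$, where $g$ is the actual global model.

\paragraph{The other honest clients.}
Call an honest Client $i\ne j$ \emph{ready} if its helper model is public and its next local run has not yet been generated. A client that is not ready will always have its next upload already published. We maintain disjoint sets $\cH_1,\cH_2$, each of $\lfloor(H-1)/2\rfloor$ honest clients other than $j$, such that all of $\cH_1$ is ready. In each round, after the local steps of Client $j$ if there are any, do the following.
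\begin{enumerate}
\item Publish $\Omega$ and everything the coalition does. If $j\in\Omega$, let $U=\min\{|\cH_1\cap\Omega|,|\cH_2\cap\Omega|\}$ and call the first $U$ members of $\cH_1\cap\Omega$ \emph{masks}. If $j\notin\Omega$, there are no masks.
\item Publish the uploads of all sampled honest clients other than $j$ and the masks. These clients will be ready after the round. For each mask $i$, publish its first $K-1$ steps and its last batch. Its upload is then $\bar w_i+\xi_i$, with $\bar w_i$ public and $\xi_i\sim\N(0,\mathrm I_d)$ secret.
\item If Client $j$ uploads $x$, publish $Y=x+\sum_{\text{masks }i}(\bar w_i+\xi_i)$. The new global model is now public.
\item Run the next $K$ local steps of each mask immediately, and publish the resulting upload. Exchange the masks with the first $U$ members of $\cH_2\cap\Omega$.
\end{enumerate}
The last step does not alter the law of the algorithm, because a helper model stays fixed until its owner is sampled again. After it, the variables $\xi_i$ are never used. For a round with $j\in\Omega$, let $W_x$ be the law of everything published in these four steps, given the earlier transcript, when Client $j$ uploads $x$. Set
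\[
\omega=2\Phi\big(-(1+\delta)/2\big),\qquad \bar H=\max\{1,pH\},\qquad D=\sqrt L+L\delta .
\]

\begin{lemma}\label{lem:round}
For all $x,x'\in\mathbb R^d$,
\[
\Hel^2(W_x,W_{x'})\le\frac{16\,(1+\norm{x-x'})^2}{\omega\bar H}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

Divide the steps of Client $j$ into \emph{cycles}. A cycle ends with the first of its steps that leaves no followers, or with the last step of the run. It includes everything published before the next step of Client $j$. At the start of a cycle the pointer is at the leader, so the future depends on the past only through the transcript. Let $\Lambda$ be the conditional likelihood ratio, of $P$ to $Q$, of the part of the transcript that belongs to the cycle.

\begin{lemma}\label{lem:cycle}
There are numbers $\kappa$ and $\Xi\lesssim L\exp(O(L\delta^2+\sigma^{-2}))$, depending only on $L,\delta,\sigma$, with the following property. If $\epsilon:=\Xi q\le1$, then $\theta\le1/3$ and, given the transcript before the cycle,
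\[
\E_Q\Lambda=1,\qquad \E_Q(\Lambda-1)^2\lesssim\frac{D^2\epsilon^2}{\omega K\bar H},\qquad \E_Q|\Lambda-1|^3\lesssim\epsilon^3 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cycle}.
\end{proof}

The variance bound contains the product of $q^2$ and $1/\bar H$, with no additive error. This is essential, because it will be summed over about $q^{-2}$ cycles.

\begin{lemma}\label{lem:clt}
Let $dP/dQ=\Lambda_1\cdots\Lambda_N$ with $N\ge1$. Suppose that under $Q$, given the past, each $\Lambda_t$ has mean $1$, variance at most $v\in(0,1]$, and $\E|\Lambda_t-1|^3\le b$. Then
\[
T(Q,P)\ge G_{\sqrt{Nv}}-O\Big(\big(\sqrt v+b/v\big)\big(\sqrt{Nv}+\log(eN)\big)\Big),
\]
with an absolute implied constant.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:clt}.
\end{proof}

These lemmas give the main result.

\begin{theorem}\label{thm:upper}
There is an absolute constant $a_1$ such that the following holds. Let the loss have expansion at most $\delta$, where $\delta=B/\sigma$ is always admissible, and put
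\[
\Gamma=a_1\,\frac{K^2}{\alpha^3}\,\exp\bigg(a_1\Big(\frac{K\delta^2}{\alpha}+\frac1{\sigma^2}\Big)\bigg),
\qquad
\mu=q\sqrt{KR}\,\sqrt{\frac{\Gamma}{H}} .
\]
Let $\A$ be any coalition, and write $T_\A=T(V_\A(\bS),V_\A(\bS'))$.
\begin{enumerate}
\item[(a)] Always, $T_\A\ge C_q(G_{1/\sigma})^{\otimes KR}$.
\item[(b)] If $q\le1/\Gamma$, then $D_2\big(V_\A(\bS')\,\|\,V_\A(\bS)\big)\le\mu^2$ and
\[
T_\A\ge G_\mu-\Gamma Hq\big(\mu+\log(eKR)\big)-e^{-pR/3}.
\]
\item[(c)] Fix $K,\alpha,\sigma,\delta,p,H$, and let $R\to\infty$ with $q\sqrt{KR}\to c>0$. The dimension, loss, data, server rate and coalition strategy may vary with $R$. Then, pointwise,
\[
\liminf T_\A\ge G_{\mu_H},\qquad \mu_H=\min\Big\{\sqrt p\,\mu_0,\ c\sqrt{\Gamma/H}\Big\}.
\]
\end{enumerate}
In particular, if $c$ is the largest of the clients' limits, \fedsync{} is asymptotically weak federated $G_{\mu_{m-1}}$-differentially private and strong federated $G_{\sqrt p\,\mu_0}$-differentially private.
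\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The rate $H^{-1/2}$ is optimal already for linear losses. Take $p=d=1$ and $f(w,z)=\beta z$. Let all records equal $-1$, except that one equals $1$ in $\bS'$. By \eqref{eq:server}, the view determines the sum of the honest uploads and the sum of the honest helper models in each round. It thus determines the total of all honest local increments. Up to a known shift, this total is $\N(0,HKR)$ under $\bS$, and it has an extra independent summand $\sigma^{-1}\Bin(KR,q)$ under $\bS'$. Thresholding it gives $\limsup T_\A\le G_{c/(\sigma\sqrt H)}$.

\subsection{The Cost of Personalization}

Let
\[
E=\frac{KB^2}{\alpha\sigma^2}.
\]
For an arbitrary loss and $B\ge\sigma$, Theorem~\ref{thm:upper} has $\Gamma=e^{O(E)}$. The next result shows that this exponent has the right order in all four parameters.

\begin{theorem}\label{thm:lower}
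There is an absolute constant $a_0>0$ such that the following holds. Fix $p=1$, $K\ge1$, $\alpha\in(0,1/2]$, $\sigma\ge1/4$, $B\ge\sigma/a_0$, the number of clients, and a nonempty coalition $\A$ that follows the protocol. Let $R\to\infty$ with $q\sqrt{KR}\to c>0$. For each $R$ there are a dimension, an infinitely differentiable loss, a server rate $\eta\in(0,1]$ and datasets $\bS,\bS'$ such that, pointwise,
\[
\limsup T_\A\le G_{\underline\mu},\qquad
\underline\mu=\frac{a_0c}{\sigma}\,\min\bigg\{1,\sqrt{\frac{e^{a_0E}}{H}}\bigg\}.
\]
If $\A=\{i\}$ and $\alpha_i=1$, the same holds with the helper models $M_i$ in place of $V_\A$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For fixed $\sigma$, the parameter $\mu_0$ is a constant multiple of $c$. In the range of Theorem~\ref{thm:lower}, the worst-case parameter therefore stays of order $\mu_0$ while $H\le e^{a_0E}$, and it equals $c\,e^{\Theta(E)}/\sqrt H$ for large $H$. By contrast, when $K=\alpha=p=1$, each round is one subsampled Gaussian mechanism with noise scale $\sigma\sqrt H$, and the gain is immediate.

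The results have limits. We have not optimized $a_0$, $a_1$ or the factor $K^2/\alpha^3$, and we claim no numerical gain from pooling at the scale of the $100$-client experiments in \cite{ZCLS21}. The pooling bound is for SGD with a constant learning rate and common parameters, and its limit is taken with $K$ and $\delta$ fixed. The lower bound uses a high dimension and a small server rate.

\small
\normalsize

\appendix

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

Assume $x\ne x'$. Let $k=\lceil\norm{x-x'}\rceil$ and $v=(x'-x)/k$, so that $\norm v\le1$. We reveal additional variables whose joint law is the same for both inputs. This can only increase $\Hel^2$, which then equals the average of the conditional values of $\Hel^2$. The data of steps 1 and 2 already have the same law for both inputs, so we condition on them.

\paragraph{A fair bit in each mask.}
Let $\chi(y)=\min\{\varphi(y),\varphi(y+v)\}$. Its integral is $2\Phi(-\norm v/2)\ge1/2$, and $\varphi\ge\frac12\chi+\frac12\chi(\cdot-v)$. We can therefore write
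\[
\xi_i=\zeta_i+e_is_iv,
\]
where $e_i\in\{0,1\}$, $\Prb(e_i=1)\ge1/2$, and $s_i$ is a fair bit independent of $(\zeta_i,e_i)$.

\paragraph{Forgetting the bit.}
Fix $\zeta_i$ and the value of $Y$, and let $e_i=1$. The global model is then fixed, and the helper models for $s_i=0$ and $s_i=1$ differ by $\rho v$. Let $\nu_0,\nu_1$ be the resulting laws of the next upload. With a common first batch, the means of the first local step differ by at most $1+\delta$. The first iterates, and hence the uploads, can thus be coupled to agree with probability at least $\omega$. So
\[
\nu_s=\omega\nu+(1-\omega)\nu_s',\qquad s=0,1,
\]
where $\nu$ is the normalized minimum of $\nu_0$ and $\nu_1$, and $\nu_s'$ is a probability measure. These measures depend on $Y$, but $\omega$ does not. We may therefore draw independent coins $e_i'$ with $\Prb(e_i'=1)=\omega$ in advance, and sample from $\nu$ when $e_i=e_i'=1$. Call such a mask \emph{silent}.

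\paragraph{Reduction to a binomial count.}
Reveal all $\zeta_i,e_i,e_i'$, and reveal $s_i$ for the masks that are not silent. Suppose that there are $N$ silent masks, and let $S\sim\Bin(N,1/2)$ be the sum of their bits. For a known vector $y_0$, we have $Y=y_0+Sv$ with input $x$ and $Y=y_0+(S+k)v$ with input $x'$. The next uploads are generated from $Y$ and the revealed variables by the same rule for both inputs. The conditional $\Hel^2$ is thus at most $\Hel^2(S,S+k)$.

Let $b_t$ and $\bar b_t$ be the mass functions of $\Bin(N,1/2)$ and $\Bin(N+1,1/2)$. Then
\[
\Hel^2(S,S+1)\le\sum_{t=0}^{N+1}\frac{(b_t-b_{t-1})^2}{b_t+b_{t-1}}
=2\sum_{t=0}^{N+1}\bar b_t\,\frac{(N+1-2t)^2}{(N+1)^2}=\frac2{N+1}.
\]
The triangle inequality gives $\Hel^2(S,S+k)\le2k^2/(N+1)$.

Finally, $\E(1+\Bin(t,r))^{-1}\le1/(r(t+1))$ for all $t\ge0$ and $r\in(0,1]$. Each mask is silent independently with probability at least $\omega/2$, and $U$ is the minimum of two $\Bin(\lfloor(H-1)/2\rfloor,p)$ variables. Hence
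\[
\E\frac1{N+1}\le\frac2\omega\,\E\frac1{U+1}\le\frac2\omega\cdot\frac{2}{p(\lfloor(H-1)/2\rfloor+1)}\le\frac8{\omega pH}.
\]
As $k\le1+\norm{x-x'}$, this proves the lemma when $pH\ge1$. When $pH<1$, it follows from $\Hel^2\le2$. \qed

\section{Proof of Lemma~\ref{lem:cycle}}\label{app:cycle}

Put
\[
\vartheta=\delta\sqrt L,\qquad M=\frac{1+\vartheta}{\Phi(-3\vartheta-2)},\qquad \tau=12ML .
\]
Then $D=\sqrt L(1+\vartheta)\ge1+\delta$. Distances to the leader are always measured just after a step, before any synchronization. We use two auxiliary lemmas, proved at the end of this appendix.

\begin{lemma}\label{lem:merge}
Suppose that a follower is at distance $r_0$ from the leader and that the next $t\ge0$ steps are unmarked. Let $r_t$ be its distance after them, with $r_t=0$ if it has been merged. Then, given the past,
\[
\E\big[(1+r_t/D)^4\,\one\{r_t>0\}\big]\lesssim(1+r_0/D)^4e^{-t/\tau}.
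\]
\end{lemma}

\begin{lemma}\label{lem:sdpi}
Let $X$ take finitely many values and let $Z$ be square integrable. Suppose that, given $(X,Z)$, the variable $O$ has law $W_X$, and that $\Hel^2(W_x,W_{x'})\le\varrho$ for all values $x,x'$ of $X$. Then $\Var(\E[Z\mid O])\le4\varrho\Var(Z)$.
\end{lemma}

All expectations below are under $Q$, given the transcript before the cycle. Number the steps of the cycle $1,\dots,\varsigma$. Extend the marks to an infinite independent sequence, and let $k_t$ be the number of marks among the first $t$. If step $1$ is unmarked, the cycle ends at once and $\Lambda=1$.

\paragraph{The size of the list.}
For $t\le\varsigma$, let $\Psi_t$ be the sum of $(1+r/D)^4$ over the followers after step $t$, where $r$ is the distance to the leader. Put $\Psi_t=0$ for $t>\varsigma$. Note that $\Psi_t\ge1$ for $1\le t<\varsigma$.

At a marked step, a point at distance $r$ has children at distance at most $r+\delta+3/\sigma$ from the new leader. Each follower produces three followers, and the leader produces two. So a marked step $t\le\varsigma$ has, with $\Psi_0=0$,
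\[
\Psi_t\le(2+3/\sigma)^4(3\Psi_{t-1}+2)\le5(2+3/\sigma)^4\max\{\Psi_{t-1},1\}.
\]
Condition on the marks, with step $1$ marked. Apply this bound at each marked step, and apply Lemma~\ref{lem:merge} to every follower on the unmarked stretch that comes next. For some $\lambda$ with $1\le\lambda\lesssim(1+1/\sigma)^4$, we obtain
\begin{equation}\label{eq:Psi}
\E[\Psi_t\mid\text{marks}]\le\lambda^{k_t}e^{-t/\tau}.
\end{equation}
Now choose
\[
\kappa=\frac1{64\lambda\tau},\qquad \Xi=\frac{3e^{3/(2\sigma^2)}}{\kappa}.
\]
Since $M\lesssim e^{O(\vartheta^2)}$, the number $\Xi$ has the stated size. Also $\epsilon=3\theta e^{3/(2\sigma^2)}$, so $\epsilon\le1$ implies $\theta\le1/3$. Independence of the marks gives
\begin{equation}\label{eq:marks}
\E\big[\one\{k_1=1\}(8\lambda)^{k_t}\big]\le8\lambda\kappa\,(1+8\lambda\kappa)^{t-1}\le\frac{e^{t/(8\tau)}}{8\tau}.
\end{equation}

\paragraph{The likelihood ratio of the pointer.}
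The hypothesis enters the simulation only through the move of the pointer at a marked step. That move has likelihood ratio $\ell=\psi_2(\zeta_x,s)/\psi_1(\zeta_x,s)$. Given everything before the step, and given $I$ and $\iota$, Equation~\eqref{eq:psi} yields
\[
\E|\ell-1|^4\le27\theta^4\sum_{s=1}^2\int\frac{\varphi(\zeta)^4}{\varphi(\zeta+v_s)^3}\,d\zeta
=27\theta^4\sum_{s=1}^2e^{6\norm{v_s}^2}\le\epsilon^4 .
\]
Let $Z_t$ be the product of these ratios over the first $\min\{t,\varsigma\}$ steps. The running product is a martingale with mean $1$ for the filtration of all public and secret variables, and $\Lambda$ is the conditional expectation of $Z_\varsigma$ given the transcript of the cycle. In particular $\E\Lambda=1$. The identity $Z\ell-1=(Z-1)+Z(\ell-1)$ and Minkowski's inequality give, by induction,
\begin{equation}\label{eq:Z}
\E\big[|Z_t-1|^4\mid\text{marks}\big]^{1/4}\le\one\{k_1=1\}\big((1+\epsilon)^{k_t}-1\big)\le\one\{k_1=1\}\,2^{k_t}\epsilon .
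\end{equation}

\paragraph{Second moment.}
Reveal the transcript one announcement at a time, treating the four steps of a round as one announcement. Consider the conditional expectation of $Z_\varsigma$ along this filtration. It is a martingale that starts at $1$ and ends at $\Lambda$. Both just before and just after an announcement, it equals the conditional expectation of the product of the ratios $\ell$ drawn before that announcement.

Except in the rounds in which Client $j$ uploads, an announcement is independent of the secret variables given the earlier transcript. It therefore leaves the martingale unchanged. This includes all updates of the list.

Consider an upload after step $t$. If there are no followers, the martingale is again unchanged. Otherwise, let $r$ be the largest distance to the leader. Any two points $x,x'$ of the list satisfy
\[
(1+\norm{x-x'})^2\le(1+2r)^2\le4D^2\sqrt{\Psi_t}.
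\]
Apply Lemmas~\ref{lem:round} and~\ref{lem:sdpi}, given the earlier transcript, with $X$ the actual model and $Z=Z_t$. Martingale increments are orthogonal, so
\[
\E(\Lambda-1)^2\le\frac{256D^2}{\omega\bar H}\sum_{t}\E\big[\sqrt{\Psi_t}\,(Z_t-1)^2\big],
\]
where $t$ runs over the steps that end a round. By the Cauchy--Schwarz inequality given the marks, and by \eqref{eq:Psi}--\eqref{eq:Z}, the term with index $t$ is at most
\[
\epsilon^2e^{-t/(2\tau)}\,\E\big[\one\{k_1=1\}(4\sqrt\lambda)^{k_t}\big]\le\frac{\epsilon^2}{8\tau}e^{-3t/(8\tau)}.
\]
The indices form an arithmetic progression with difference $K\le\tau$, known at the start of the cycle. The sum is therefore $\lesssim\epsilon^2/K$, as required.

\paragraph{Third moment.}
If step $1$ is marked, Markov's inequality and \eqref{eq:Psi} give $\Prb(\varsigma\ge t\mid\text{marks})\le\lambda^{k_t}e^{-(t-1)/\tau}$ for all $t\ge1$. By the inequalities of Jensen and H\"older, together with \eqref{eq:marks} and \eqref{eq:Z},
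\[
\E|\Lambda-1|^3\le\sum_{t\ge1}\E\big[|Z_t-1|^3\one\{\varsigma\ge t\}\big]
\le\epsilon^3\sum_{t\ge1}\frac{e^{t/(8\tau)}}{8\tau}\,e^{-(t-1)/(4\tau)}\lesssim\epsilon^3 .
\]
This proves Lemma~\ref{lem:cycle}. \qed

\subsection{Proof of Lemma~\ref{lem:merge}}

In an unmarked step with $\Delta\ne0$, put $N=-\langle\xi,\Delta\rangle/\norm\Delta$. The follower is certainly merged if $\norm\Delta+2N\le0$. If it is not merged, its new distance is $\norm\Delta+2N$. When $\Delta=0$, or after the merge, let $N$ be a fresh standard normal variable. The resulting variables $N_1,N_2,\dots$ are independent and standard normal. Define
\[
X_0=r_0,\qquad X_{u}=\rho_uX_{u-1}+\delta+2N_u,
\]
where $\rho_u=\rho$ if a synchronization immediately precedes step $u$, and $\rho_u=1$ otherwise. By \eqref{eq:expansion} and induction, $r_t>0$ implies $X_u\ge r_u>0$ for all $u\le t$.

The sequence $\rho_u$ has period $K$, which divides $L$. Hence
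\[
X_{(k+1)L}=aX_{kL}+\sum_{u=1}^Lc_u(\delta+2N_{kL+u}),
\]
where $a=\rho^{L/K}\le1/e$, $a\le c_u\le1$ and $c_L=1$. Let $s=2(\sum_uc_u^2)^{1/2}$ and $y_k=aX_{kL}/s$. Then
\[
X_{(k+1)L}/s=y_k+b+N_k',\qquad y_{k+1}=a(y_k+b+N_k'),
\]
with independent standard normal $N_k'$, and $0\le b\le\vartheta$ by the Cauchy--Schwarz inequality. Since $s\ge2a\sqrt L$ and $M\ge1+\vartheta$, we have $y_0/M\le r_0/D$.

For $y_k=y\ge0$,
\[
\E\big[(M+y_{k+1})\one\{X_{(k+1)L}>0\}\mid y_k=y\big]\le M\Phi(y+\vartheta)+\tfrac12(y+\vartheta+1).
\]
If $y\ge2(1+\vartheta)$, the right side is at most $M+y-y/4$. Otherwise, the choice of $M$ makes it at most $M+y-(1+y)/2$. In both cases it is at most
\[
M+y-\frac{1+y}{6}\le\Big(1-\frac1{6M}\Big)(M+y).
\]
Iterating over $\lfloor t/L\rfloor$ blocks gives
\[
\Prb(r_t>0)\le(1+r_0/D)\,e^{-\lfloor t/L\rfloor/(6M)}.
\]

Finally, write $X_t=a_tr_0+X_t'$, where $a_t\le e^{-\lfloor t/L\rfloor}$. Each power of $\rho$ occurs at most $K$ times as a coefficient in $X_t'$. So $X_t'$ is Gaussian with mean in $[0,L\delta]$ and variance at most $4L$, and $\E(1+|X_t'|/D)^8\lesssim1$. By the Cauchy--Schwarz inequality,
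\[
\E\big[(1+r_t/D)^4\one\{r_t>0\}\big]\lesssim(a_tr_0/D)^4+\Prb(r_t>0)^{1/2}\lesssim(1+r_0/D)^4e^{-t/\tau}.
\]
This is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:sdpi}}

Assume $\E Z=0$. Let $w_x$ be the density of $W_x$ with respect to a common measure, and put $\bar w=\E w_X$ and $\bar s=\E\sqrt{w_X}$. Pointwise, $\bar s^2\le\bar w$ and
\[
\big(\E[Zw_X]\big)^2=\Big(\E\big[Z(\sqrt{w_X}-\bar s)(\sqrt{w_X}+\bar s)\big]\Big)^2\le4\bar w\,\E\big[Z^2(\sqrt{w_X}-\bar s)^2\big].
\]
Jensen's inequality gives $\int(\sqrt{w_x}-\bar s)^2\le\varrho$ for every value $x$. Therefore $\Var(\E[Z\mid O])=\int(\E[Zw_X])^2/\bar w\le4\varrho\,\E Z^2$. \qed

\section{Proof of Lemma~\ref{lem:clt}}\label{app:clt}

Let $s=\log(1+v)\in[v/2,v]$, let $Z\sim\N(0,1)$, and put $\Lambda^*=e^{\sqrt sZ-s/2}$. This variable has mean $1$, variance $v$, and $\E|\Lambda^*-1|^3\lesssim v^{3/2}$. Fix $a>0$ and define
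\[
J_k(x)=\E\big(xe^{\sqrt{ks}Z-ks/2}-a\big)_+,\qquad\text{so that}\qquad J_{k+1}(x)=\E J_k(x\Lambda^*).
\]
For $k\ge1$,
\[
J_k''(x)=\frac1{x\sqrt{ks}}\,\varphi\Big(\frac{\log(x/a)+ks/2}{\sqrt{ks}}\Big)\ge0,
\qquad
|J_k'''(x)|\le\frac{c_k}{x^2},\quad c_k=\frac1{\sqrt{ks}}+\frac1{ks}.
\]
The remainder of the second-order Taylor expansion of $y\mapsto J_k(xy)$ at $y=1$ is thus at most
\[
\frac{xc_k}2\bigg|\int_1^y\frac{(y-z)^2}{z^2}\,dz\bigg|\le\frac{xc_k}2|y-1|^3
\]
in absolute value. Apply the expansion to $\Lambda_t$ and to $\Lambda^*$. Their means agree, and $\Lambda^*$ has the larger variance. So, given the past,
\[
\E J_k(x\Lambda_t)\le J_{k+1}(x)+O\big(xc_k(b+v^{3/2})\big).
\]
For $k=0$, we have $\E J_0(x\Lambda_t)\le J_0(x)+x\sqrt v\le J_1(x)+x\sqrt v$.

Use these bounds with $k=N-t$ and $x=\Lambda_1\cdots\Lambda_{t-1}$, which has mean $1$, and sum over $t$. Since $\sum_{1\le k<N}c_k\lesssim(\sqrt{Nv}+\log(eN))/v$, we get
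\[
\E_Q(dP/dQ-a)_+\le J_N(1)+\mathrm{err},
\]
where $\mathrm{err}$ is the error term of the lemma and does not depend on $a$.

A test of level $u\in(0,1)$ therefore has power at most $au+J_N(1)+\mathrm{err}$. Choose $a$ to be the Neyman--Pearson threshold at level $u$ for $\N(0,1)$ against $\N(\sqrt{Ns},1)$. Then $au+J_N(1)=1-G_{\sqrt{Ns}}(u)\le1-G_{\sqrt{Nv}}(u)$. The endpoints $u=0,1$ follow by continuity. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $N_j\sim\Bin(R,p)$ be the number of rounds in which Client $j$ is sampled. Its schedule has the same law under both hypotheses. We use the following consequence of Jensen's inequality. Let $f$ be a trade-off function and $e_1\ge0$. If the conditional trade-off function is at least $f-e_1$ outside a set of schedules of probability $e_2$, then the unconditional one is at least $f-e_1-e_2$.

\paragraph{Part (a).}
Reveal the view and all iterates of all clients. Given the schedule, this is an adaptive composition of $KN_j\le KR$ steps of Client $j$ with operations that do not use the differing record. Lemma~\ref{lem:drs} gives the conditional bound $C_q(G_{1/\sigma})^{\otimes KN_j}$, and (a) follows.

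\paragraph{Part (b).}
Let $v=a_2D^2\epsilon^2/(\omega K\bar H)$ and $b=a_2\epsilon^3$, where $a_2\ge1$ dominates the implied constants in the moment bounds of Lemma~\ref{lem:cycle}. We have $D^2=L(1+\delta\sqrt L)^2\ge K$ and $1\le1/\omega\lesssim e^{O(\delta^2)}$. With $L\le2K/\alpha$, this gives
\[
\epsilon\lesssim\frac K\alpha\,e^{O(K\delta^2/\alpha+\sigma^{-2})}\,q,\qquad
v\lesssim\frac{K^2}{\alpha^3}\,e^{O(K\delta^2/\alpha+\sigma^{-2})}\,\frac{q^2}{\bar H},\qquad
\frac bv\le\epsilon H .
\]
Given any absolute constant $a_3\ge2$, we can thus choose $a_1$ so that
\[
\Gamma\ge2K,\qquad \epsilon\le\frac{\Gamma q}{a_3},\qquad v\le\frac{\Gamma q^2}{a_3^2\bar H}.
\]
For $q\le1/\Gamma$, it follows that $\epsilon\le1$, $Kv\le1$, $2pKRv\le\mu^2$ and $\sqrt v+b/v\le2\Gamma Hq/a_3$.

Given the schedule, the likelihood ratio of the transcript is the product of the ratios $\Lambda$ of at most $KN_j$ cycles. Pad this product with ones to length $KN_j$. By Lemma~\ref{lem:cycle}, its second moment is at most $(1+v)^{KN_j}$. Averaging over the schedule gives
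\[
\big(1+p((1+v)^K-1)\big)^R\le e^{2pKRv}\le e^{\mu^2}.
\]
The view is a function of the transcript, so the bound on $D_2$ follows.

By the Chernoff bound, $N_j\le2pR$ except with probability $e^{-pR/3}$. For such a schedule, $KN_jv\le\mu^2$. If $N_j=0$ there is no leakage. Otherwise, Lemma~\ref{lem:clt} bounds the conditional trade-off function from below by $G_\mu-\Gamma Hq(\mu+\log(eKR))$, provided $a_3$ is large enough. This proves (b).

\paragraph{Part (c).}
Here $\Gamma$ and $H$ are fixed and $q\log(eKR)\to0$. So (b) gives $\liminf T_\A\ge G_{c\sqrt{\Gamma/H}}$. For any $p'>p$, we have $N_j\le p'R$ with probability tending to one. The conditional bound from (a) and Lemma~\ref{lem:drs} then give $\liminf T_\A\ge G_{\sqrt{p'}\mu_0}$. Letting $p'\downarrow p$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The model of Client $j$ will turn the differing record into many slightly biased coins, add them up in a noise-resistant register, and announce their majority for a long time. We first analyze an \emph{ideal run}, in which $w_0=0$, $\eta=0$, and the field $f$ in \eqref{eq:step} may depend on the index of the step. We then remove the last two idealizations.

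The records of all other clients have zero loss. In $\bS$, all records of Client $j$ are $z=0$. In $\bS'$, one of them is $z=1$. By taking $a_0$ small, we may assume that $\beta$ exceeds any given absolute constant. We also take $R$ large, so that $q$ is as small as needed. Put $a=1/(4\sigma)\le1$, and let $\sign(0)=1$.

\subsection{The ideal run}

In the ideal run, $g=0$ and a synchronization multiplies each honest model by $\rho$. The noise accumulated in any coordinate is a centered Gaussian variable with variance at most $K/(1-\rho^2)\le L$. A \emph{phase} consists of $\lceil1/\alpha\rceil$ rounds, that is, $L$ steps. Since $\alpha\le1/2$, the synchronizations of one phase multiply the model by a factor of at least $1/8$.

Let $N\ge3$ be the smallest odd integer with $N\ge\exp(2^{-21}\beta^2L)$. Then $N\ge\exp(2^{-23}E)$. After $r_0$ initial rounds, where $r_0$ is specified below and does not depend on $R$, we run
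\[
J=\big\lfloor K(R-r_0)/(3NL)\big\rfloor
\]
\emph{epochs} of $3N$ phases each. The field is zero outside the epochs.

Each epoch has its own coordinates: coins $x_1,\dots,x_N$, and registers $y_{i,s}$ for $1\le i\le3N$ and integers $|s|\le N$. One output coordinate $o$ is shared by all epochs. Let $e(\cdot)$ denote the unit vector of a coordinate. The readings of the registers are $\hat s_0=0$ and $\hat s_i=\arg\max_sy_{i,s}$, evaluated at the current model. In phase $i$, the field $f(w,z)$ is $\beta/2$ times the sum of the following vectors.
\begin{enumerate}
\item \emph{Collect}, if $i\le N$: the vector $z\,e(x_i)$.
\item \emph{Latch}, if $2\le i\le N+1$: the vector $\sign(x_{i-1})\,e(x_{i-1})$.
\item \emph{Count}: the vector $e(y_{i,s})$. Here $s$ is $\hat s_{i-1}+\sign(x_{i-2})$ truncated to $[-N,N]$ if $3\le i\le N+2$, and $s=\hat s_{i-1}$ otherwise.
\item \emph{Announce}, if $i>2N$: the vector $\sign(\hat s_{i-1})\,e(o)$.
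\end{enumerate}
These vectors are orthogonal, so $\norm f\le\beta$. The only effect of the differing record is to add $\beta/(2B)=a$ to $x_i$ whenever it is sampled in a phase $i\le N$.

Write the total drift applied to $o$ during an epoch as $(\beta NL/2)\,X$, so that $|X|\le1$. Let $b_i$ be the sign of $x_i$ at the end of its latch phase, and let $X^*=\sign(b_1+\dots+b_N)$. We use $\E$ and $\E'$ for expectations under $\bS$ and $\bS'$.

\paragraph{The register is reliable.}
Work under $\bS$. A latch step takes $|x_i|$ to at least $|x_i|+\beta/2+\sign(x_i)\xi$, where $\xi$ is the fresh noise in that coordinate. The variables $\sign(x_i)\xi$ are independent and standard normal. At the end of the latch phase, $|x_i|$ is therefore at least $\beta L/16$ plus a centered Gaussian variable of variance at most $L$. At each time in the next phase, $x_i$ equals its value at the end of the latch phase times a factor in $[1/8,1]$, plus another such Gaussian variable.

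Consider these Gaussian variables, together with the accumulated noise in each $y_{i,s}$ at each step of phase $i+1$. There are $O(N^2L)$ of them. Suppose that all are smaller than $\beta L/512$ in absolute value. Then $x_i$ has sign $b_i$ throughout phase $i+2$. Moreover, if one coordinate of register $i$ is pushed throughout phase $i$, its accumulated drift is at least $\beta L/128$ throughout phase $i+1$, so it is the reading $\hat s_i$. By induction, the registers hold the correct partial sums and $X=X^*$. A union bound gives
\begin{equation}\label{eq:fail}
\Prb(X\ne X^*)\lesssim N^2L\exp(-2^{-19}\beta^2L)\lesssim L\exp(-2^{-20}\beta^2L).
\end{equation}
The right side tends to zero as $\beta\to\infty$, uniformly in $L\ge1$.

\paragraph{The coins are biased.}
Under either hypothesis, $b_1,\dots,b_N$ are independent. Under $\bS$ they are fair, so $\E X^*=0$.

Under $\bS'$, the value $x$ of a coin at the start of its latch phase is a centered Gaussian variable of variance at most $L$, plus an independent nonnegative shift. The shift is at least $a/8$ with probability at least $1-(1-q)^L\ge Lq/2$. Hence $\E'\sign(x)\gtrsim qa\sqrt L$, and the density $\pi$ of $x$ satisfies $\pi(t)\ge\pi(-t)$ for $t>0$.

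From any starting value, the sign can first change at step $t$ of the latch phase only if $\sum_{u\le t}c_u(\beta/2+N_u)\le0$. Here the $N_u$ are independent and standard normal, and the weights $c_u\in[1/8,1]$ are deterministic. So the sign ever changes with probability at most $\sum_{t\ge1}e^{-\beta^2t/512}\le1/4$. The function $\chi(t)=\E'[b_i\mid x=t]$ is thus at least $1/2$ for $t>0$, and it is odd away from zero. Consequently,
\[
\E'b_i=\int_0^\infty\chi(t)\big(\pi(t)-\pi(-t)\big)\,dt\ge\tfrac12\E'\sign(x)\gtrsim qa\sqrt L .
\]
The mean of the majority increases with the mean of each coin. Its derivative at zero with respect to a common mean is $N2^{1-N}\binom{N-1}{(N-1)/2}\gtrsim\sqrt N$. For small $q$, it follows that $\E'X^*\gtrsim qa\sqrt{NL}$.

\paragraph{Failures do not remove the bias.}
Regard each shift by $a$ as part of the noise. Then $X$ and $X^*$ are the same functions of independent inputs under both hypotheses. Exactly $NL$ inputs change their law, from $\N(0,1)$ to $(1-q)\N(0,1)+q\N(a,1)$. The $\chi^2$-divergence between the input laws is
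\[
\big(1+q^2(e^{a^2}-1)\big)^{NL}-1\le4NLq^2a^2
\]
for small $q$. By the Cauchy--Schwarz inequality,
\[
\big|\E'[X-X^*]-\E[X-X^*]\big|\le4qa\sqrt{NL}\,\Prb(X\ne X^*)^{1/2}.
\]
With \eqref{eq:fail}, and $\beta$ above an absolute constant, we conclude that
\begin{equation}\label{eq:gap}
\E'X-\E X\gtrsim qa\sqrt{NL}.
\end{equation}

\paragraph{The test.}
Let $\Sigma$ be $\alpha$ times the sum of the output coordinates of all honest uploads in all rounds. An increment made in round $r$ enters $\Sigma$ with weight $1-\rho^{R-r+1}\in[\alpha,1]$. The field never reads $o$, so
\[
\Sigma=\frac{\beta NL}2\sum_{k=1}^JX_k+Z+\mathrm{rem},\qquad|\mathrm{rem}|\le\beta L .
\]
Here $X_k$ is the variable $X$ of epoch $k$, and $Z$ is a centered Gaussian variable with the same variance under both hypotheses. We use only that this variance lies in $[\alpha^2KR,\,2HKR]$. The variables $X_1,\dots,X_J,Z$ are independent, because they involve disjoint coordinates and disjoint batches.

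The two laws of $X_k$ are within $NLq$ in total variation. So the variances of $\Sigma-\mathrm{rem}$ under the two hypotheses have a ratio tending to one, and both are $\lesssim KR(\beta^2NL+H)$. The $X_k$ are bounded, so $\Sigma$ is asymptotically normal under both hypotheses by the Lindeberg theorem. By \eqref{eq:gap}, the difference of the means divided by the standard deviation is eventually
\[
\gtrsim\frac{KR\,\beta\,qa\sqrt{NL}}{\sqrt{KR(\beta^2NL+H)}}\gtrsim\frac c\sigma\min\Big\{1,\sqrt{N/H}\Big\}.
\]
Threshold tests on $\Sigma$ give the claimed bound for the ideal run. The same conclusion holds for any statistic that is within $1$ of $\Sigma$ with probability tending to one under both hypotheses.

\subsection{Realizing the ideal run}

\paragraph{A clock.}
Add $d_0$ coordinates on which the field is zero. Before step $k$ of round $r$, these coordinates of the model of Client $j$ are independent centered Gaussian variables with variance
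\[
\nu_{r,k}=\nu_r+k-1,\qquad \nu_r=K\sum_{t=1}^{r-1}\rho^{2t}.
\]
The sequence $\nu_r$ is strictly increasing and convergent. Once it is within less than $1$ of its limit, different steps have different variances. Any one value occurs at most $K$ times. Hence there is an $r_0$, independent of $R$, such that each step after round $r_0$ has a variance shared with no other step.

Define the field at $w$ by rounding the mean square of the clock coordinates to the nearest $\nu_{r,k}$ with $r\le R$, and then using the field of that step. This is unambiguous, since the field is zero in the first $r_0$ rounds. The new field depends only on $(w,z)$. For $d_0$ large enough in terms of $R$, the law of large numbers makes all $KR$ readings correct with probability at least $1-1/R$.

\paragraph{A smooth loss.}
The field is locally constant outside a closed set $\mathcal W$ of Lebesgue measure zero, consisting of the ties in its definition. It also vanishes near $w_0=0$. Let $\chi_0$ be a smooth function that vanishes near $\mathcal W$ and equals $1$ at distance at least $\varepsilon$ from $\mathcal W$. Take as the loss a constant multiple of $-\chi_0(w)\langle f(w,z),w\rangle$, with the constant dictated by the units of \eqref{eq:step}. This loss is infinitely differentiable. It produces the field $f$, unaffected by clipping, near $0$ and at all points farther than $\varepsilon$ from $\mathcal W$.

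Every point other than $w_0$ at which the ideal run evaluates the field has a density. For small $\varepsilon$, the run with this loss and $\eta=0$ therefore agrees with the ideal run with probability at least $1-2/R$ under both hypotheses.

\paragraph{A positive server rate.}
Fix this loss, the batches and the noise. All uploads are continuous in $\eta$. If $g_R$ is the final global model, then by \eqref{eq:server}, as $\eta\downarrow0$, the vector $mg_R/\eta$ converges to the sum of all uploads of the run with $\eta=0$. The coalition subtracts its own uploads, takes the output coordinate, and multiplies by $\alpha$. For small enough $\eta>0$, the result is within $1$ of $\Sigma$ with probability at least $1-3/R$ under both hypotheses. This proves the bound for $V_\A$.

If $\A=\{i\}$ and $\alpha_i=1$, the last helper model of Client $i$ is $g_R$ itself. We then omit the subtraction. This adds at most $KR$ to the variance of $Z$, which remains at most $2HKR$. The bound therefore also holds for $M_i$. \qed

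\end{document}
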